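# Interference Detection under Unknown Spatial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak spatial interference can be while its existence remains detectable. The setting is the sparse linear treatment effect model of Zhang, Yang and Yao (2024), with $N$ units, $n$ independent rounds and treatments assigned by fair coins. The errors are jointly sub-Gaussian and have an unknown spatial correlation of range $w$. Suppose that $n\le N\le \exp(n^{1/6})$, that the interference degrees are at most $n^{1/4}$, and that at least $h\le N/6$ units affect other units, each of these effects being at least $\theta$ error standard deviations. We prove that the minimax detection boundary is
$$n\theta^2\asymp \log\frac Nh+\frac{\log w}{\log n}.$$
The second term is the cost of unknown correlation, and it is incurred even when all correlations are $O(\log N/n)$. The boundary is attained by a polynomial-time test that is valid in finite samples and needs no knowledge of $h$, $w$ or the covariance.

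*Keywords:* interference detection, minimax lower bound, spatial correlation, U-statistic.

## 1 Introduction

Standard analyses of an experiment assume that the treatment of one unit leaves the outcomes of the others unchanged. In spatial studies this is often doubtful, and it is seldom known in advance which units affect which. The errors are usually correlated over space as well. This paper asks how much that correlation limits our ability to discover interference.

Aronow (2012) and Athey et al. (2018) constructed exact randomization tests for interference. Gao et al. (2026) proved that exposure mapping models cannot be tested against one another with uniform power, and gave a consistent test against a linear-in-means model on a given network. The closest work is that of Zhang et al. (2024), who leave the network unknown and use $n$ repeated observations of $N$ units. With at most $s$ neighbors per unit, their global test is shown to have power when some standardized effect $\theta$ satisfies $n\theta^2\gtrsim s\log(Nn)$. They give no lower bound. They also assume errors that are independent across units, and list spatial correlation as their first open problem.

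Related work on high-dimensional testing falls into three groups. The first gives detection boundaries under independent noise (Baraud 2002, Ingster et al. 2010, Arias-Castro et al. 2011). The second treats a covariance that is known or can be estimated through banding, sparsity or a few factors (Hall and Jin 2010, Cai et al. 2014, Fan and Han 2017, Kotekal and Gao 2023). The third combines U-statistics of several orders under conditions that restrict the dependence (He et al. 2021). To our knowledge, none gives the boundary when the covariance is both unknown and unrestricted.

We find this boundary, up to constants, for independently randomized treatments and under the assumptions of Section 2. It is $n\theta^2\asymp\psi$, where
$$\psi=\log\frac{eN}{h}+\frac{\log w}{\log n}.\tag{1}$$
Here $h\le N/6$ counts the units that exert interference and $w$ is the range of the correlation. The first term is the familiar rate for $h$ signals among $N^2$ coordinates (Baraud 2002). The second term is new.

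There are three contributions. Firstly, we prove the lower bound. When $h\asymp N$, a bounded value of $n\theta^2$ suffices under independent errors, whereas unrestricted correlation forces $n\theta^2\gtrsim\log N/\log n$. Under unrestricted correlation, therefore, the logarithm in the condition of Zhang et al. can be reduced by a factor of order $\log n$ and no further. Secondly, we give a stagewise decorrelation algorithm that works for every covariance matrix, including those that cannot be estimated consistently in operator norm. Thirdly, we build from it a test that attains (1) for all $h$ and $w$ at once. Its level is guaranteed under arbitrary errors.

Section 2 states the model and Section 3 describes the test. Section 4 contains the main results and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2 Treatment Effect Model with Correlated Errors

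### 2.1 The model

The units form an $R\times C$ grid and are numbered $1,\dots,N$, where $N=RC$. Distances are measured in the maximum norm. In round $i=1,\dots,n$, unit $u$ has state $X_{iu}\in\mathbb R^d$, treatment $M_{iu}\in\{-1,1\}$ and outcome
$$Y_{iu}=X_{iu}^\top\beta_u+M_{iu}L_u+\sum_{j\ne u}M_{ij}S_{uj}+\varepsilon_{iu}.\tag{2}$$
Here $L_u$ is the direct effect and $S_{uj}$ is the interference effect of $j$ on $u$, with $S_{uu}=0$. This is the model of Zhang et al. (2024). Our test does not need their low-rank condition on $L$, and our lower bound holds with $L=0$.

**Assumption 1** (Independent design). The $M_{iu}$ are independent uniform signs, independent of all states and errors.

**Assumption 2** (Errors). The vectors $(X_{iu},\varepsilon_{iu})_{u\le N}$ are i.i.d. over $i$, with $\mathbb E\varepsilon_{iu}=0$ and $\operatorname{Var}\varepsilon_{iu}=\sigma_u^2>0$. For a constant $\kappa\ge1$, every linear function $f$ of such a vector satisfies $\mathbb E\exp(f-\mathbb Ef)\le\exp\{\kappa^2\operatorname{Var}(f)/2\}$.

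**Assumption 3** (Range). For an integer $1\le w\le\max(R,C)$, the vectors $(X_{iu},\varepsilon_{iu})$ and $(X_{iv},\varepsilon_{iv})$ are uncorrelated whenever $u$ and $v$ are at distance $w$ or more.

**Assumption 4** (Dimension and sparsity). We have $n\le N\le\exp(n^{1/6})$. Each row and each column of $S$ has at most $n^{1/4}$ nonzero entries.

Assumption 1 is the independent design in the simulations of Zhang et al. Assumption 2 holds with $\kappa=1$ for Gaussian fields, whatever their covariance. In Assumption 3, $w=1$ means no spatial correlation and $w=\max(R,C)$ means no restriction at all. Throughout, $d$ and $\kappa$ are fixed and $n\to\infty$.

### 2.2 The testing problem

Call unit $j$ a *$\theta$-source* if column $j$ of $S$ is nonzero and each of its nonzero entries satisfies $|S_{uj}|\ge\theta\sigma_u$. We test
$$H_0:S=0\qquad\text{versus}\qquad H_1:\text{at least $h$ units are $\theta$-sources}.$$
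We count sources because, under strong correlation, many affected units may carry no more information than one. The minimax risk is
$$\mathcal R(\theta;h,w)=\inf_\phi\Big\{\sup_{H_0}\mathbb E\phi+\sup_{H_1}\mathbb E(1-\phi)\Big\}.$$
The infimum is over all tests, and the suprema are over all coefficients and laws satisfying Assumptions 1–4. The expectation includes the randomization, so neither $S$ nor the error law may depend on the realized treatments.

## 3 Decorrelation and Testing Procedures

### 3.1 Preprocessing

Let $m=\lfloor n/5\rfloor$. For each $u$, regress $Y_{iu}$ on $(X_{iu},M_{iu})$ by least squares in the first $m$ rounds. Let $\hat\sigma_u^2$ be the mean squared residual, and let $\hat\varepsilon_{iu}$ be the residual of this fit in a later round $i$. Arrange the next $4m$ rounds in pairs $(i,i')$ and put
$$\tilde Y_{iu}=\frac{\hat\varepsilon_{iu}-\hat\varepsilon_{i'u}}{4\hat\sigma_u}+\frac{g_{iu}}2.\tag{3}$$
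The $g_{iu}$ are simulated independent $\mathcal N(0,1)$ variables, and the fraction is zero if $\hat\sigma_u=0$. Each pair is indexed by its first round. We use $m$ pairs for training and $m$ for testing.

The procedure consists of several *runs*. For each even $r$ with $4\le r\le\log N$, cut the grid into square tiles of side $w_r=\lceil n^{r/400}\rceil$, truncated at the boundary. Give the tiles four colors according to the parities of their two coordinates. A run is specified by $r$ and a color. In a run, each unit of that color joins the focal set $\mathcal F$ independently with probability $1/2$. Comparing focal outcomes with non-focal treatments is the device of Aronow (2012) and Athey et al. (2018).

### 3.2 Stagewise decorrelation

Set $\rho=n^{-1/5}$ and $T=\lfloor n^{5/12}\rfloor$. Take $T$ disjoint batches of $b=\lfloor m/T\rfloor$ training pairs. We write $B_u$ for row $u$ of a matrix $B$.

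> **Algorithm 1.** Let $B^{(1)}$ be the identity matrix indexed by $\mathcal F$. For $t=1,\dots,T$:
>
> 1. On batch $t$, compute $Z_i=B^{(t)}\tilde Y_{i,\mathcal F}$ and $\hat\Gamma=b^{-1}\sum_iZ_iZ_i^\top$.
> 2. Call $u\in\mathcal F$ *active* if some focal $v<u$ in its tile has $|\hat\Gamma_{uv}|\ge2\rho$.
> 3. For each active $u$, take the first such $v$ and set $B_u^{(t+1)}=B_u^{(t)}-\rho\,\mathrm{sign}(\hat\Gamma_{uv})B_v^{(t)}$. Leave the other rows unchanged.
>
> Draw $\tau$ uniformly from $\{1,\dots,T\}$. Output $B=B^{(\tau)}$ and the set $Q$ of focal units that are not active at stage $\tau$.

The update is a step of forward stagewise regression (see Efron et al. 2004), applied to pairs of current residuals as in the orthogonalization of Hestenes (1958). Three features make it useful here. Every stage uses fresh rounds, so the rows of $B$ need not remain sparse. Every update lowers a variance by a fixed amount, so a unit is rarely active. Finally, $B$ is unit lower triangular, so the first nonzero focal entry in each column of the effect matrix is preserved.

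### 3.3 Global test

On the testing pairs, put $Z_i=B\tilde Y_{i,\mathcal F}$. Let $Z_u$, $\tilde Y_u$ and $M_j$ denote the corresponding vectors in $\mathbb R^m$. For a vector $x$ and an index set $I$, write $x^I=\prod_{i\in I}x_i$. Each run computes
$$U=\binom mr^{-1/2}\sum_{u\in Q}\sum_{j\notin\mathcal F}\sum_{|I|=r}M_j^IZ_u^I,\qquad \hat V=N\binom mr^{-1}\sum_{|I|=r}\Big(\sum_{u\in Q}Z_u^I\Big)^2.$$
Up to scaling, $U$ is an unbiased estimator of a sum of $r$th powers, of the kind studied by He et al. (2021). Both statistics are sums of elementary symmetric polynomials and can be computed in $O(N^2mr)$ operations.

Let $z=\{2\log(4N^3/\alpha)\}^{1/2}$. The test $\phi_\alpha$ rejects $H_0$ if at least one of the following occurs:

- (a) $|\langle M_j,\tilde Y_u\rangle|>z\|\tilde Y_u\|$ for some $j\ne u$;
- (b) in some run, $|\langle M_j,Z_u\rangle|>z\|Z_u\|$ for some $u\in Q$ and $j\notin\mathcal F$;
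- (c) in some run, $U>(2^r\hat V/\alpha)^{1/2}$.

## 4 Theoretical Analysis

### 4.1 Lower bound

**Theorem 1.** *Under Assumptions 1–4, uniformly in $\theta>0$, $w$ and $1\le h\le N/6$,*
$$\mathcal R(\theta;h,w)\ge1-8\sqrt{n\theta^2/\psi}-o(1).$$
*The bound holds even in the submodel where $\beta=0$, $L=0$, all entries of $S$ lie in $\{0,\theta\}$, every unit has at most one interference neighbor, and all correlations between distinct errors lie in $[0,\theta^2]$.*

The mechanism is as follows. The empirical moments of the treatment histories fluctuate by about $N^{-1/2}$. Weak but widespread interference reveals itself because the outcomes inherit these fluctuations. We let the errors load on latent factors whose shares of the units are unknown. An undetectable change in these shares then reproduces the fluctuations in every moment up to an order proportional to $\log w/\log n$. Higher moments carry little information until $n\theta^2$ reaches that order.

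Moment matching is a standard route to lower bounds (Lepski et al. 1999), and the reweighting of random sign vectors to fix their low-order moments appears in Austrin and Håstad (2011). The additional difficulty here is that the moments to be matched depend on the treatments, while the priors must not.

### 4.2 Size analysis

**Theorem 2.** *Suppose that Assumption 1 holds, $n\ge5$ and $\alpha\in(0,1)$. If $S=0$, then $\mathbb E\phi_\alpha\le\alpha$.*

No condition on the errors is needed beyond their independence of the treatments. They may be heavy-tailed and dependent over both space and time.

### 4.3 Power and the detection boundary

**Theorem 3.** *Suppose that Assumptions 1–4 hold and fix $\alpha\in(0,1)$. There are constants $A$ and $n_0$, depending only on $(\alpha,d,\kappa)$, such that*
$$\inf_{H_1}\mathbb E\phi_\alpha\ge1-\alpha\qquad\text{whenever } n\ge n_0,\ \ 1\le h\le N\ \text{ and }\ n\theta^2\ge A\psi.$$
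*If $w=\max(R,C)$, the restriction on the columns of $S$ in Assumption 4 can be dropped.*

Taking $\alpha=1/4$ and combining the three theorems gives the boundary.

**Corollary 1.** *Under Assumptions 1–4, let $\theta_*=\inf\{\theta:\mathcal R(\theta;h,w)\le1/2\}$. Then $n\theta_*^2\asymp\psi$, uniformly in $w$ and $1\le h\le N/6$.*

The table gives the order of $n\theta_*^2$ in the main cases, for fixed $\gamma>0$.

| Correlation | $h\le N^{1-\gamma}$ | $h\asymp N$ |
|---|---|---|
| none, or of range polynomial in $n$ | $\log N$ | $1$ |
| range $w\ge n$ | $\log N$ | $\log w/\log n$ |
| unrestricted | $\log N$ | $\log N/\log n$ |

With few sources, the factor $s$ in the condition of Zhang et al. can be removed under this design, but the logarithm cannot. If $N$ is polynomial in $n$, a completely unknown covariance costs only a constant factor. If $\log N$ is a power of $n$ and $h\asymp N$, it raises the boundary from order $1$ to order $\log N/\log\log N$.

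## 5 Concluding Remarks

We have found the order of the weakest detectable interference for every range of spatial correlation. Zhang et al. suggested local dependence as a way to handle correlated errors. For the global test with widespread interference, Corollary 1 shows how local it must be: the rate for independent errors survives exactly when $w$ is at most polynomial in $n$.

Several questions remain. Firstly, we do not identify the sharp constant. The tuning constants were chosen to simplify the proofs, and we make no claim about power in small samples. Secondly, the errors in the lower bound are Gaussian variables plus small random signs, and the boundary may differ if the errors are known to be exactly Gaussian. Lastly, our results concern the existence of interference under the independent design. They do not cover correlated designs or the location of the neighbors.

## Supplementary Material

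Notation introduced within a proof is local to it.

### S.1 Proof of Theorem 1

Put $c=n\theta^2/\psi$. We may assume $c\le1/64$. Define
$$h'=\max(h,\sqrt N),\qquad \omega=\frac{3h'}N\le\frac12,\qquad k=\Big\lfloor\frac{\log w}{4\log n}\Big\rfloor .$$
For large $n$ we have $\log(eN/h)\le5\log(1/\omega)$, and hence
$$\psi\le5\{\log(1/\omega)+k+1\}.\tag{4}$$
Let $\mathcal I$ be the family of nonempty subsets of $\{1,\dots,n\}$ of size at most $k$. Put $D=|\mathcal I|\le n^k$ and $q=nD$. If $k=0$, then $q=0$ and all terms involving shared factors below are absent. In this proof, $M_j$ and $Y_u$ are the full vectors in $\mathbb R^n$.

**Step 1: the priors.** Set $X=0$, $\beta=0$ and $L=0$. Fix a set $\mathcal J$ of $p=\lfloor N/2\rfloor$ units. Cut the grid into tiles of side $w$. There are $\lceil R/w\rceil\lceil C/w\rceil\le2N/w$ of them.

Each tile has its own shared factors $F_1,\dots,F_q$, and each unit has a private factor. All factors are independent and uniform on $\{-1,1\}^n$. Each tile also has independent weights $W_1,\dots,W_q$ with density $f(x)=2\sin^2(\pi x)$ on $[0,1]$.

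Given the weights, each $u\notin\mathcal J$ independently draws a label, which selects a vector $\zeta_u$. Under the alternative prior it selects

- $M_j$ with probability $\omega/p$, for each $j\in\mathcal J$;
- the factor $F_t$ of its tile with probability $\omega W_t/q$, for each $t\le q$;
- its private factor otherwise.

Under the null prior the first option is removed and its probability goes to the private factor. With independent $g_u\sim\mathcal N(0,I_n)$, set $Y_u=g_u+\theta\zeta_u$ for $u\notin\mathcal J$ and $Y_u=g_u$ for $u\in\mathcal J$. If $u$ selects $M_j$, then $S_{uj}=\theta$ and $\varepsilon_u=g_u$. For all other units, $S_u=0$ and $\varepsilon_u=Y_u$.

The labels are independent of the treatments and the factors. Given the labels, the errors are i.i.d. over rounds and are linear in independent normal variables and signs. Thus Assumptions 1–3 hold with $\kappa=1$, and the model lies in the stated submodel.

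Under the alternative prior, each column count of $S$ is binomial with mean at most one. It exceeds $\log N$ with probability at most $(e/\log N)^{\log N}=o(1/N)$. The number of nonzero columns has mean at least $p(1-e^{-\omega})\ge3p\omega/4\ge1.1h'$. Its variance is at most its mean, because occupancy indicators are negatively correlated. So $H_1$ and Assumption 4 hold with prior probability $1-o(1)$.

It now suffices to show that the two mixture laws of $(M,F,Y)$, where $F$ collects the shared factors, are within $8\sqrt c+o(1)$ in total variation.

**Step 2: shifting the weights.** For a tile, let $\Xi$ be the $q\times D$ matrix with entries $F_t^I$, $I\in\mathcal I$. Its rows are independent, with identity second moment matrix and squared norm $D$.

We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). If independent positive semidefinite $D\times D$ matrices have norms at most $\ell$ and their sum has mean $qI$, then the least eigenvalue of the sum is below $q/2$ with probability at most $De^{-q/(8\ell)}$. With $\ell=D$, this shows that
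$$\Xi^\top\Xi\succeq(q/2)I\quad\text{in every tile}\tag{5}$$
with probability at least $1-N^2e^{-n/8}=1-o(1)$. Fix such an $F$.

For nonempty $I$, let $\bar M_I=p^{-1}\sum_{j\in\mathcal J}M_j^I$. These variables are centered and uncorrelated, with variance $1/p$. In each tile define
$$\delta=q\,\Xi(\Xi^\top\Xi)^{-1}(\bar M_I)_{I\in\mathcal I},\qquad \Delta_I=\bar M_I-\frac1q\sum_{t\le q}\delta_tF_t^I.$$
By (5), $\|(\Xi^\top\Xi)^{-1}\Xi^\top\|_{\rm op}^2\le2/q$. The vector $(F_t^I)_{t\le q}$ has squared norm $q$. Taking expectations over $M$, we get
$$\mathbb E\|\delta\|^2\le\frac{2qD}p,\qquad \Delta_I=0\ \ (I\in\mathcal I),\qquad \mathbb E\Delta_I^2\le\frac3p\ \ (|I|>k).\tag{6}$$
For $k\ge1$, the sum of $\mathbb E\|\delta\|^2$ over all tiles is at most $12n^{2k+1}/w\le12/n$, since $w\ge n^{4k}$.

The function $\sqrt f$, extended by zero, is absolutely continuous and its derivative has squared $L^2$ norm $\pi^2$. Hence $\int\{\sqrt{f(x)}-\sqrt{f(x-y)}\}^2dx\le\pi^2y^2$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation.

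Consequently, given $(M,F)$, we can couple two arrays $W$ and $W'$, each having the prior law of the weights, so that $W'=W+\delta$ in every tile except on an event whose probability, averaged over $M$, is at most $\pi\sqrt{12/n}$. Use $W$ under the alternative and $W'$ under the null. Each array on its own is independent of $(M,F)$, so neither mixture is changed.

**Step 3: the remaining moments.** Condition on $(M,F,W,W')$ with $W'=W+\delta$. The $Y_u$ are then independent under both priors. Fix $u\notin\mathcal J$, and let $P_1$ and $P_0$ be its alternative and null laws. For nonempty $I$, the two values of $\mathbb E\zeta_u^I$ differ by $\omega\Delta_I$.

Let $P_*$ be the law of $g_u+\theta\zeta$ with $\zeta$ uniform. For any law of $\zeta_u$, the density of $Y_u$ with respect to $P_*$ is
$$\mathbb E\prod_{i\le n}\{1+\zeta_{iu}\tanh(\theta y_i)\}=\sum_I\mathbb E(\zeta_u^I)\prod_{i\in I}\tanh(\theta y_i).$$
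Under $P_*$ the variables $\tanh(\theta y_i)=\mathbb E(\zeta_i\mid y_i)$ are independent and centered. With $g$ standard normal, their second moment is
$$\mathbb E\{\zeta_i\tanh(\theta y_i)\}=\mathbb E\{\tanh(\theta^2+\theta g)-\tanh(\theta g)\}\le\theta^2.$$
The null prior selects the private factor with probability at least $1/2$, so $P_0\ge P_*/2$. Therefore
$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le2\omega^2\sum_{|I|>k}\Delta_I^2\theta^{2|I|}.$$
The right side depends only on $(M,F)$. By (6), its sum over $u$ has expectation at most $18\omega^2\sum_{l>k}(n\theta^2)^l/l!$.

For $x\ge1$ and $y\ge0$ we have $\sum_{l>k}y^l/l!\le x^{-(k+1)}e^{xy}$. Take $x=1/(5c)$ and $y=c\psi$. Then (4) gives
$$\omega^2\sum_{l>k}\frac{(n\theta^2)^l}{l!}\le\omega(5ec)^{k+1}\le7c.$$
By the inequalities of Pinsker and Jensen, the contribution to the total variation distance is at most $\sqrt{63c}\le8\sqrt c$. The exceptional events of Steps 1 and 2 add $o(1)$. ∎

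### S.2 Proof of Theorem 2

Condition on the states, the errors and all auxiliary randomization. Under $H_0$, the vector $\tilde Y_u$ depends only on the treatments of unit $u$. In each run, $Z$ and $Q$ depend only on the focal treatments.

In every comparison in (a) or (b), $M_j$ is therefore a uniform sign vector independent of the other vector. By Hoeffding's inequality, the comparison rejects with probability at most $2e^{-z^2/2}=\alpha/(2N^3)$. There are at most $N^3$ comparisons.

In a given run, condition also on the focal treatments. The monomials $M_j^I$ with $j\notin\mathcal F$ and $|I|=r$ are centered and orthonormal. So $U$ has mean zero and variance at most $\hat V$, and by Chebyshev's inequality the run triggers (c) with probability at most $\alpha2^{-r}$. Summing over four colors and even $r\ge4$ gives $\alpha/3$. The size is at most $\alpha/2+\alpha/3$. ∎

### S.3 Proof of Theorem 3

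Put $s=n^{1/4}$. The letter $K$ denotes constants depending only on $(d,\kappa)$, and all $o(1)$ terms are uniform over $H_1$. The moment generating function bound of Assumption 2 is preserved when independent copies, signs and normal variables are adjoined. Every linear form used below thus has sub-Gaussian norm at most $K$ times its $L^2$ norm, and Bernstein's inequality applies to the product of any two such forms.

**Step 1: preprocessing.** Let $\eta=K_1\sqrt{\log N/m}$, where $K_1\ge6$ is a sufficiently large constant depending on $(d,\kappa)$. For each $u$, apply Bernstein's inequality to an $L^2$-orthonormal basis of the span of $(X_{iu},M_{iu},Y_{iu})$. With probability $1-o(1)$, for all $u$ and all $f,f'$ in this span,
$$|\hat{\mathbb E}ff'-\mathbb Eff'|\le\eta\|f\|_{L^2}\|f'\|_{L^2},$$
where $\hat{\mathbb E}$ averages the first $m$ rounds. Condition on such rounds.

The fitted residual is empirically orthogonal to $M_{iu}$, and its population inner product with $M_{iu}$ is $L_u-\hat L_u$. Together with the least squares property, this yields
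$$\|S_u\|^2\le\mathbb E\hat\varepsilon_{iu}^2\le2\hat\sigma_u^2,\qquad \hat\sigma_u^2\le2(\sigma_u^2+\|S_u\|^2),\qquad |L_u-\hat L_u|\le2\eta\hat\sigma_u.\tag{7}$$
Define $H_{uj}=S_{uj}/(4\hat\sigma_u)$ for $j\ne u$ and $H_{uu}=(L_u-\hat L_u)/(4\hat\sigma_u)$, with $H_u=0$ if $\hat\sigma_u=0$. Then
$$\tilde Y_i=H(M_i-M_{i'})+\xi_i+g_i/2.\tag{8}$$
Here $M_i$ is the treatment vector of round $i$, and $\xi_{iu}$ is linear in $(X_{iu}-X_{i'u},\varepsilon_{iu}-\varepsilon_{i'u})$. The three terms are independent and centered. By (7), $\operatorname{Var}\tilde Y_{iu}\le1$ and $|H_{uu}|\le\eta$.

**Step 2: large effects.** Suppose that $|H_{uj}|\ge\eta$ for some $j\ne u$. By Chebyshev's inequality, with probability $1-o(1)$,
$$|\langle M_j,\tilde Y_u\rangle|\ge m\eta-\sqrt{m\log N}\ge5\sqrt{m\log N},\qquad \|\tilde Y_u\|\le\sqrt{2m}.$$
Since $z\le3\sqrt{\log N}$ for large $n$, rule (a) rejects.

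We may therefore assume that all $|H_{uj}|\le\eta$. Then $\|S_u\|^2\le16s\eta^2\hat\sigma_u^2$ with $s\eta^2\to0$, so (7) gives $\hat\sigma_u\le2\sigma_u$. If $j$ is a $\theta$-source and $S_{uj}\ne0$, it follows that
$$\theta/8\le|H_{uj}|\le\eta.\tag{9}$$
In particular, $A\psi\le n\theta^2\le K\log N$.

Let $r$ be the least even integer with $r\ge400\psi$. Since $\psi\ge1$,
$$400\le r\le402\psi\le(K/A)\log N,\qquad w_r\ge n^\psi\ge w.\tag{10}$$
For large $A$, this $r$ is among those used by the test, and $h\ge Ne^{-\psi}\ge\sqrt N$. Choose a color such that at least $h/4$ of the $\theta$-sources affect a unit of that color. From now on we consider only this run.

**Step 3: decorrelation.** Let $\Gamma^{(t)}$ be the covariance of $B^{(t)}\tilde Y_{i,\mathcal F}$ on a fresh pair, given $\mathcal F$ and the earlier batches. Suppose that its diagonal is at most one, as it is for $t=1$. By Bernstein's inequality, batch $t$ estimates all its entries to within $\rho$, except with probability $2N^2\exp(-b\rho^2/K)$.

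When the estimates are this accurate, an active $u$ and its partner $v$ have $|\Gamma^{(t)}_{uv}|\ge\rho$, and the estimated sign is correct. Hence
$$\Gamma_{uu}^{(t+1)}\le\Gamma_{uu}^{(t)}-2\rho^2+\rho^2=\Gamma_{uu}^{(t)}-\rho^2,$$
and the diagonal stays at most one. Now $b\rho^2\asymp n^{11/60}$, while $\log N\le n^{10/60}$. By induction, all $T$ stages are accurate with probability $1-o(1)$.

On this event each unit is active in at most $\rho^{-2}$ stages. Moreover, $\Gamma=\Gamma^{(\tau)}$ satisfies $\Gamma_{uu}\le1$, and $|\Gamma_{uv}|\le3\rho$ for distinct $u,v\in Q$ in the same tile.

Next consider units in different tiles. Let $G=BH_{\mathcal F}$, where $H_{\mathcal F}$ consists of the focal rows of $H$. Row $B_u$ is supported in the tile of $u$, and distinct tiles of one color are at distance greater than $w$. So (8) and Assumption 3 give $\Gamma_{uv}=2\langle G_u,G_v\rangle$.

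The simulated noise gives $\|B_u\|^2/4\le\Gamma_{uu}\le1$. Also $\|H\|_{\rm op}\le(s+1)\eta$, by the bounds on its absolute row and column sums. Thus
$$|\Gamma_{uv}|\le8(s+1)^2\eta^2\le Kn^{-1/3}\le3\rho.$$
Row $G_u$ involves at most $w_r^2(s+1)$ columns of $H$, and each of these meets at most $s+1$ tiles. Counting also the tile of $u$, at most $2w_r^4(s+1)^2\le n^{r/50}$ entries in row $u$ of $\Gamma$ are nonzero. We conclude that
$$\sum_{u,v\in Q,\ u\ne v}\Gamma_{uv}^r\le N(3n^{-9/50})^r.\tag{11}$$
Column sparsity is used only in this step. If $w=\max(R,C)$, there is a single tile and (11) holds without it.

**Step 4: the signal survives.** For each $\theta$-source $j$ that affects the chosen color, fix an affected unit $u(j)$ of that color. The event $\{j\notin\mathcal F,\ u(j)\in\mathcal F\}$ has probability at least $1/4$. By row sparsity, it is independent of all but at most $2(s+1)$ of the other such events. Chebyshev's inequality shows that at least $h/20$ of them occur, with probability $1-O(s/h)=1-o(1)$.

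For each of these $j$, let $u_j$ be the first focal unit with $S_{u_jj}\ne0$. Since $B$ is unit lower triangular, $G_{u_jj}=H_{u_jj}$. The stage $\tau$ is independent of the training data, so $u_j\notin Q$ with probability at most $\rho^{-2}/T=o(1)$. By Markov's inequality, with probability $1-o(1)$ at least $h/40$ of these sources have $u_j\in Q$.

Condition on everything except the testing pairs, and assume the events above. For $a=(u,j)\in Q\times\mathcal F^c$, put
$$\mu_a=\sqrt m\,G_{uj},\qquad \lambda=\sum_a\frac{\mu_a^r}{\sqrt{r!}}.$$
Every term is nonnegative because $r$ is even. Using (9), (10), $m\ge n/6$, $r!\le r^r$ and $h/40\ge Ne^{-r}$, we obtain
$$\lambda\ge\frac h{40}\Big(\frac{m\theta^2}{64r}\Big)^{r/2}\ge N\Lambda^r,\qquad \Lambda=\frac{\sqrt A}{1100}.\tag{12}$$
We take $A$ large enough that $\Lambda\ge3$.

If some $|G_a|\ge\eta$, rule (b) rejects with probability $1-o(1)$, exactly as in Step 2. We may thus assume that $\mu_a^2\le K_1^2\log N$ for all $a$. By (10), for large $A$,
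$$\max_a\frac{2^r\mu_a^r}{\sqrt{r!}}\le\Big(\frac{4eK_1^2\log N}r\Big)^{r/2}\le\sqrt N.\tag{13}$$

**Step 5: mean and variance of $U$.** For $a=(u,j)$, let $W_{ia}=M_{ij}Z_{iu}$. These arrays are i.i.d. over the testing pairs, with $\mathbb EW_{ia}=G_a$. Since $r^2=o(m)$,
$$\mathbb EU=\binom mr^{1/2}\sum_aG_a^r=(1-o(1))\lambda.$$
By (8), $Z_i-GM_i$ is centered and independent of $M_i$. For $a=(u,j)$ and $a'=(v,l)$, the fourth moments of independent signs then give
$$\Sigma_{aa'}:=\operatorname{Cov}(W_{ia},W_{ia'})=\begin{cases}\Gamma_{uv}-G_{uj}G_{vj},&j=l,\\ G_{ul}G_{vj},&j\ne l.\end{cases}\tag{14}$$
Expanding around the mean,
$$\sum_{|I|=r}W_a^I=\sum_{k=0}^r\binom{m-k}{r-k}G_a^{r-k}\sum_{|J|=k}\prod_{i\in J}(W_{ia}-G_a).$$
Terms with different sets $J$ are uncorrelated. Using $\binom mk\binom{m-k}{r-k}=\binom mr\binom rk$ and $\binom{m-k}{r-k}\le m^{r-k}/(r-k)!$, we get
$$\operatorname{Var}U\le\sum_{k=1}^r\binom rk\frac1{(r-k)!}\sum_{a,a'}|\mu_a\mu_{a'}|^{r-k}|\Sigma_{aa'}|^k.\tag{15}$$

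Consider first the terms with $a=a'$, for which $\Sigma_{aa}\le1$. For $0\le l\le r$ we have $\mu^{2l}/l!\le e^r+\mu^{2r}/r!$, as is seen by treating $\mu^2\le r$ and $\mu^2>r$ separately. By (12) and (13), these terms contribute at most
$$(2e)^rN^2+\lambda\sqrt N\le\lambda^2\{(2e/\Lambda^2)^r+N^{-1/2}\}.$$

For the other terms, define $x\ge0$ by $\sum_{a\ne a'}\Sigma_{aa'}^r=\lambda^2x^r$. By (14), $|\Sigma_{aa'}|\le\mathbf 1\{j=l\}|\Gamma_{uv}|+|G_{ul}G_{vj}|$. Minkowski's inequality and (11) give
$$\lambda^{2/r}x\le3N^{2/r}n^{-9/50}+(\lambda^2r!)^{1/r}/m.$$
Since $\lambda\ge N$, this implies $x\le3n^{-9/50}+r/m$. As $r\le n^{1/6}$, we have $rx=o(1)$. By Hölder's inequality,
$$\sum_{a\ne a'}|\mu_a\mu_{a'}|^{r-k}|\Sigma_{aa'}|^k\le(\lambda^2r!)^{1-k/r}(\lambda^2x^r)^{k/r}=\lambda^2(r!)^{1-k/r}x^k.$$
Also $(r!)^{1-k/r}/(r-k)!\le r^k(r/e)^{-k}=e^k$. So these terms contribute at most $\lambda^2\{(1+ex)^r-1\}=o(\lambda^2)$ to (15).

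**Step 6: conclusion.** By Step 5 and Chebyshev's inequality,
$$\mathbb P(U\le\lambda/2)\le5(2e/\Lambda^2)^r+o(1).$$
By (11), $\mathbb E\hat V=N\sum_{u,v\in Q}\Gamma_{uv}^r\le2N^2$. Markov's inequality and (12) give
$$\mathbb P(2^r\hat V/\alpha\ge\lambda^2/4)\le8\alpha^{-1}(2/\Lambda^2)^r.$$
Outside these two events, rule (c) rejects. Choose $A$ so large that the two explicit terms sum to at most $\alpha/2$ for every $r\ge400$. Then choose $n_0$ so that all the $o(1)$ terms sum to at most $\alpha/2$. ∎

## References

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39, 2533–2556.

Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. *Sociol. Methods Res.* 41, 3–16.

Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. *J. Amer. Statist. Assoc.* 113, 230–240.

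Austrin, P. and Håstad, J. (2011). Randomly supported independence and resistance. *SIAM J. Comput.* 40, 1–27.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. B* 76, 349–372.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* 32, 407–499.

Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *J. R. Stat. Soc. B* 79, 1143–1164.

Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38, 1686–1732.

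He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49, 154–181.

Hestenes, M. R. (1958). Inversion of matrices by biorthogonalization and related results. *J. Soc. Indust. Appl. Math.* 6, 51–90.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4, 1476–1526.

Kotekal, S. and Gao, C. (2023). Minimax rates for sparse signal detection under correlation. *Inf. Inference* 12.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Zhang, W., Yang, Y. and Yao, F. (2024). Spatial interference detection in treatment effect model. arXiv:2409.04836.
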